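# A Short Proof of the Probabilistic Robustness Guarantee for Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu et al. (2016) minimize the payment for a crowdsensing task in which $n$ independent sensing requirements must all be met with probability at least $1-\epsilon$. For increasing convex bidding functions, their main guarantee says that replacing this constraint by Boole's inequality costs at most $\tilde\lambda\min\{(n-1)\epsilon,\binom n2\epsilon^2\}$, where $\tilde\lambda$ is an optimal multiplier of the reformulated problem. The two terms are proved separately. We give a short, self-contained proof in which one telescoping identity yields feasibility and both terms, through the stronger bound $\tilde\lambda(n-1)\epsilon^2$. One more line gives the best coefficient of $\tilde\lambda$ that depends on $\epsilon$ alone. For soft chance constraints, their monotonicity and binary search theorems fail as literally stated, and we prove corrected versions with the same tools.

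## 1. Introduction

The owner of a crowdsensing task posts a bid for each of $T$ time slots and $L$ locations. Higher bids make it more likely that enough participants respond, but they raise the payment. Qu et al. (2016) describe this tradeoff by chance constraints. A *hard* constraint asks that all $n=TL$ requirements be met with probability at least $1-\epsilon$. A *soft* constraint asks that, at each location, a prescribed fraction be met with high probability.

In the hard case they solve the convex problem supplied by Boole's inequality. They then prove that the resulting overpayment is at most

$$\tilde\lambda\,\min\Big\{(TL-1)\epsilon,\ \frac{TL(TL-1)}2\epsilon^2\Big\}. \tag{1}$$

This is their Theorem 3, which contains their Theorems 1 and 2 and which we take as their main theorem. Its proof uses Boole's inequality for feasibility, the second Bonferroni inequality for the quadratic term, and an auxiliary relaxed problem for the linear term. Strong duality is imported through Slater's condition, and the dual estimate is carried out once for each term.

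Our observation is that the hard constraint controls every *partial product* of the success probabilities, in addition to each single probability. The error in Boole's inequality is therefore a sum of just $n-1$ terms, each between $0$ and $\epsilon^2$. The Bonferroni inequality, the auxiliary problem and the second estimate are then unnecessary.

We work throughout in the model of Qu et al., with independent events and strictly increasing convex bidding functions. The results are these.

- We prove (1) at full strength, with the smaller coefficient $(TL-1)\epsilon^2$ (Theorem 1). The proof uses no duality theorem and no derivatives.
- We show that the coefficient can also be taken to be $-\ln(1-\epsilon)-\epsilon$, and that no smaller number works for all task sizes (Theorem 2).
- In the soft case, we prove that the success probability increases strictly with the search parameter until it reaches $1$ (Theorem 3). We recover the original payment bound for a feasible search output if the search is exact or suitably capped, and we account for a positive tolerance (Theorem 4). Examples show that the statements are false without such qualifications.

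Section 2 credits earlier work and Section 3 fixes the model. Section 4 proves the main theorem, and Section 5 treats the soft case. Section 6 compares the bounds numerically, and Section 7 concludes.

## 2. Related Work

The closest precursor of (1) is the work of Ono et al. (2015) on chance-constrained dynamic programming. They replace a joint chance constraint by a bound on an expected sum of indicators, dualize it, and derive error bounds. We keep the idea, common to that line of work and to Qu et al. (2016), of converting slack in the constraint into cost by a multiplier. Qu et al. (2020) is a later journal treatment of the crowdsensing problem. We have not examined its full text, and our theorem numbers, comparisons and corrections refer only to the 2016 preprint.

The individual tools are classical. The identity in Lemma 1 sums the increments in the usual induction for the Weierstrass product inequality (see Kertesz and Weisstein). Lemma 2 is the standard multiplier inequality (Everett 1963; Boyd and Vandenberghe 2004, §5.6), proved by a one-variable form of the argument of Danskin (1966). The logarithmic comparison behind Theorem 2 is also familiar; Phillips (2012, §4.1) discusses it for equal probabilities. Section 5 uses the standard coupling by uniform random variables. It also uses the monotone dependence of a separable allocation on its multiplier, as in Schoot Uiterkamp et al. (2020).

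What we add is the use of partial products to merge the separate arguments for (1), together with the sharper payment bounds and the corrections in Section 5. None of the cited results is assumed in our proofs.

## 3. Model

Number the time–location pairs $i=1,\dots,n$. Pair $i$ requires $r_i>0$ participants. Its requirement is met with probability $\rho_i$, independently of the other pairs, when the owner bids $b_i(\rho_i)$.

**Definition 1 (Bidding Function).** The bidding function $b_i$ is a strictly increasing convex bijection from $[0,1]$ onto an interval $[0,b_{\max,i}]$. In particular, it is continuous.

**Definition 2 (Payment and Expected Successes).** For $\rho\in[0,1]^n$, put

$$f_i(x)=r_i\,x\,b_i(x),\qquad F(\rho)=\sum_{i=1}^n f_i(\rho_i),\qquad S(\rho)=\sum_{i=1}^n\rho_i .$$

All minimizations over $\rho$ take place in the unit cube. Each $f_i$ is continuous and strictly increasing. It is also strictly convex, because for $x\ne y$ and $m=(x+y)/2$,

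$$xb_i(x)+yb_i(y)=m\big(b_i(x)+b_i(y)\big)+\tfrac12(x-y)\big(b_i(x)-b_i(y)\big)>2m\,b_i(m).$$

Hence, for every $\lambda\ge0$, the function $F-\lambda S$ has a unique minimizer $p(\lambda)$. The map $p$ is continuous. Indeed, if $\lambda_j\to\lambda$, every limit point of $p(\lambda_j)$ in the compact cube minimizes $F-\lambda S$, and so equals $p(\lambda)$.

## 4. Crowdsensing with a Hard Chance Constraint

### 4.1. Problem Statement

Fix $0<\epsilon<1$. The original problem and its reformulation are

$$\textbf{PA1:}\quad \min F(\rho)\quad\text{subject to}\quad \rho_1\cdots\rho_n\ge1-\epsilon,$$

$$\textbf{PA2:}\quad \min F(\rho)\quad\text{subject to}\quad S(\rho)\ge n-\epsilon .$$

The dual problem for a constraint $S(\rho)\ge\gamma$ is

$$\max_{\lambda\ge0}d(\lambda),\qquad d(\lambda)=\min_\rho\big\{F(\rho)+\lambda(\gamma-S(\rho))\big\}. \tag{2}$$

A *solution* of (2) is a maximizer $\tilde\lambda$ together with the inner minimizer $\tilde\rho=p(\tilde\lambda)$. One exists whenever $\gamma<n$, since $d$ is continuous and $d(\lambda)\le F(1,\dots,1)-\lambda(n-\gamma)$. For $\gamma=n-\epsilon$ we have $\gamma-S(\rho)=\sum_i(1-\rho_i)-\epsilon$, so (2) is exactly the max–min problem of Qu et al.

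### 4.2. Reformulation via a Telescoping Identity

The first lemma computes the error in Boole's inequality exactly.

**Lemma 1.** *For every $\rho\in[0,1]^n$,*

$$\rho_1\cdots\rho_n-\big(S(\rho)-n+1\big)=\sum_{i=2}^n(1-\rho_i)(1-\rho_1\cdots\rho_{i-1})\ \ge 0. \tag{3}$$

*Proof.* With $P_i=\rho_1\cdots\rho_i$, the $i$th term on the right equals $(1-\rho_i)+P_i-P_{i-1}$. Sum over $i$. ∎

### 4.3. Performance Gap Analysis

The second lemma converts a shortfall in $S$ into a difference in payment.

**Lemma 2.** *If $(\tilde\lambda,\tilde\rho)$ solves (2), then $S(\tilde\rho)\ge\gamma$ and*

$$F(\tilde\rho)-F(\rho)\le\tilde\lambda\,(\gamma-S(\rho))\qquad\text{for all }\rho\in[0,1]^n. \tag{4}$$

*In particular, $\tilde\rho$ minimizes $F$ subject to $S\ge\gamma$.*

*Proof.* For any $\lambda\ge0$, test the minimum defining $d(\tilde\lambda)$ at $p(\lambda)$:

$$0\le d(\tilde\lambda)-d(\lambda)\le(\tilde\lambda-\lambda)\big(\gamma-S(p(\lambda))\big).$$

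Thus $S(p(\lambda))\ge\gamma$ for $\lambda>\tilde\lambda$, and $S(p(\lambda))\le\gamma$ for $\lambda<\tilde\lambda$. By continuity, $S(\tilde\rho)\ge\gamma$, with equality if $\tilde\lambda>0$. Therefore $F(\tilde\rho)=d(\tilde\lambda)$, which gives (4). ∎

We can now prove the main theorem.

**Theorem 1.** *Let $\rho^*$ be optimal for PA1, and let $(\tilde\lambda,\tilde\rho)$ solve (2) with $\gamma=n-\epsilon$, where $n=TL$. Then $\tilde\rho$ is optimal for PA2 and feasible for PA1, and*

$$0\le F(\tilde\rho)-F(\rho^*)\le\tilde\lambda(n-1)\epsilon^2\le\tilde\lambda\min\Big\{(n-1)\epsilon,\ \frac{n(n-1)}2\epsilon^2\Big\}.$$

*Proof.* By Lemma 2, $\tilde\rho$ is optimal for PA2. By (3), $\prod_i\tilde\rho_i\ge S(\tilde\rho)-n+1\ge1-\epsilon$. So $\tilde\rho$ is feasible for PA1, and $F(\rho^*)\le F(\tilde\rho)$.

Every coordinate and every partial product of $\rho^*$ is at least the full product, hence at least $1-\epsilon$. At $\rho^*$, each of the $n-1$ terms in (3) is therefore at most $\epsilon^2$, and

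$$n-\epsilon-S(\rho^*)\le\prod_i\rho_i^*-\big(S(\rho^*)-n+1\big)\le(n-1)\epsilon^2 .$$

Now apply (4) with $\rho=\rho^*$. The last inequality of the theorem is trivial for $n=1$. For $n\ge2$ it follows from $\epsilon\le1\le n/2$. ∎

This completes the proof of (1). The dependence of the coefficient on $n$ can in fact be removed.

**Theorem 2.** *In the setting of Theorem 1,*

$$F(\tilde\rho)-F(\rho^*)\le\tilde\lambda\,\big(-\ln(1-\epsilon)-\epsilon\big).$$

*For each $\epsilon\in(0,1)$, no smaller coefficient of $\tilde\lambda$ is valid for all $n$ and all bidding functions.*

*Proof.* Since $1-x\le-\ln x$, we have $n-S(\rho^*)\le-\ln\prod_i\rho_i^*\le-\ln(1-\epsilon)$. Apply (4).

For sharpness, take $r_i=1$ and $b_i(x)=x$, and put $v=1-\epsilon/n$ and $u=(1-\epsilon)^{1/n}$. Here $p_i(\lambda)=\min\{\lambda/2,1\}$, and (2) is solved by $\tilde\lambda=2v$ and $\tilde\rho=(v,\dots,v)$. As $(u,\dots,u)$ is feasible for PA1,

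$$\frac{F(\tilde\rho)-F(\rho^*)}{\tilde\lambda}\ge n(v-u)\,\frac{v+u}{2v}\longrightarrow-\ln(1-\epsilon)-\epsilon\qquad(n\to\infty).\qquad∎$$

## 5. Crowdsensing with Soft Chance Constraints

### 5.1. Problem Statement

Fix $\beta\in(0,1)$ and $\alpha_1,\dots,\alpha_L\in(0,1]$. Let $\rho^l\in[0,1]^T$ be the part of $\rho$ at location $l$, and let $F^l$ be the payment there. Write $h^l(\rho^l)$ for the probability that at least $T\alpha_l$ of these $T$ slots succeed. The problem is

$$\textbf{PB1:}\quad\min\sum_{l=1}^LF^l(\rho^l)\quad\text{subject to}\quad h^l(\rho^l)\ge\beta\ \text{ for all }l .$$

Denote its optimal value by $F^*$. For $0<\gamma\le T$, let $\rho^l(\gamma)$ be the unique solution of

$$\textbf{PB2.}l\textbf{:}\quad\min F^l(\rho^l)\quad\text{subject to}\quad S(\rho^l)\ge\gamma .$$

We apply $S$, $p$ and Lemmas 1 and 2 to one location at a time, with $T$ and $F^l$ in place of $n$ and $F$. The two constraints are related by

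$$T\alpha_l\,h^l(\rho^l)\le S(\rho^l)\le T-1+h^l(\rho^l). \tag{5}$$

The first inequality is Markov's inequality for the number of successes. The second follows from (3) and $h^l(\rho^l)\ge\prod_t\rho^l_t$.

### 5.2. Properties of Optimal Solutions of PB2

**Lemma 3.** *For $0<\gamma\le T$, we have $S(\rho^l(\gamma))=\gamma$. Each coordinate of $\rho^l(\gamma)$ is positive and nondecreasing in $\gamma$.*

*Proof.* Since $\rho^l(T)=(1,\dots,1)$, it suffices to consider $\gamma<T$. We have $p(0)=0$, and comparison with the all-ones vector gives $\lambda(T-S(p(\lambda)))\le F^l(1,\dots,1)$. Thus $S(p(\lambda))\to T$ as $\lambda\to\infty$, and by continuity $S(p(\lambda))=\gamma$ for some $\lambda>0$. As $p(\lambda)$ minimizes $F^l-\lambda S$, it solves PB2.$l$ and so equals $\rho^l(\gamma)$.

The coordinate $p_t(\lambda)$ minimizes $f_t(x)-\lambda x$. It is positive because $f_t(0)=0$ and $f_t(x)/x\to0$ as $x\downarrow0$. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives

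$$(\lambda'-\lambda)\big(p_t(\lambda')-p_t(\lambda)\big)\ge0.$$

Hence every coordinate is nondecreasing in $\lambda$, and a larger $\gamma$ requires a larger $\lambda$. ∎

**Theorem 3.** *If $0<\gamma<\gamma'\le T$, then $h^l(\rho^l(\gamma))\le h^l(\rho^l(\gamma'))$. The inequality is strict unless its left side is already $1$.*

*Proof.* Write $x=\rho^l(\gamma)$, $y=\rho^l(\gamma')$ and $k=\lceil T\alpha_l\rceil$. By Lemma 3, $0<x_t\le y_t$ for all $t$, and $x_s<y_s$ for some $s$. Take independent uniform variables $U_t$ on $[0,1]$. Let slot $t$ succeed under $x$ when $U_t\le x_t$, and under $y$ when $U_t\le y_t$. Every success under $x$ is a success under $y$, so $h^l(x)\le h^l(y)$.

If $h^l(x)<1$, at most $k-1$ coordinates of $x$ equal $1$, and $x_s$ is not one of them. So, with positive probability, exactly $k-1$ slots other than $s$ succeed under $x$ and $x_s<U_s\le y_s$. On this event $y$ has at least $k$ successes and $x$ does not. ∎

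**Example 1.** Theorem 4 of Qu et al. asserts strict increase without the exception. Take $T=2$, $\alpha_l=1/2$, $f_1(x)=x^2$ and $f_2(x)=2x^2$. For $3/2\le\gamma\le2$, the optimum is $(1,\gamma-1)$, so $h^l$ is constantly $1$. Their argument equates the derivatives of all the $f_t$ at the optimum, which can fail once a coordinate reaches $1$.

### 5.3. Performance Gap of Binary Search

At each location, the algorithm of Qu et al. bisects $[0,T]$ and returns $\rho^l(\gamma_l)$. It stops when a Monte Carlo estimate of $h^l(\rho^l(\gamma_l))-\beta$ lies in a tolerance interval $[\underline\sigma,\overline\sigma]$, where $\underline\sigma>0$. The next theorem concerns the true probabilities. Under sampling, it applies to those runs whose output meets its hypotheses.

**Theorem 4.** *Let $0\le\sigma<1-\beta$ and $\Gamma=T-1+\beta+\sigma$. Let $\lambda_l$ be an optimal multiplier in (2) for location $l$ with $\gamma=\Gamma$. Suppose that, for each $l$, the number $\gamma_l\in(0,T]$ satisfies $h^l(\rho^l(\gamma_l))\ge\beta$ and at least one of*

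$$\text{(a) }\ h^l(\rho^l(\gamma_l))\le\beta+\sigma,\qquad\qquad\text{(b) }\ \gamma_l\le\Gamma .$$

*Then*

$$0\le\sum_{l=1}^LF^l(\rho^l(\gamma_l))-F^*\le\sum_{l=1}^L\lambda_l\,(T-T\alpha_l\beta-1+\beta+\sigma). \tag{6}$$

*Proof.* The lower bound holds by feasibility. By Lemma 3 and (5), (a) implies (b), so $F^l(\rho^l(\gamma_l))\le F^l(\rho^l(\Gamma))$ in either case. If $\rho^*$ is optimal for PB1, then $S(\rho^{*l})\ge T\alpha_l\beta$ by (5). Lemma 2 gives

$$F^l(\rho^l(\Gamma))-F^l(\rho^{*l})\le\lambda_l(\Gamma-T\alpha_l\beta).$$

Sum over $l$. ∎

For $\sigma=0$, (6) is the bound in Theorem 5 of Qu et al. By (a), it holds for an exact search. By (b), it holds for any feasible output once $\gamma_l$ is replaced by $\min\{\gamma_l,T-1+\beta\}$. This cap never raises the payment, and by Lemma 3 and (5) it preserves feasibility. Without the cap, (6) holds with $\sigma=\overline\sigma$ for any output of the search, provided $h^l$ is evaluated exactly and $\overline\sigma<1-\beta$.

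**Example 2.** The tolerance cannot simply be ignored. Take $T=L=\alpha_1=1$, $f_1(x)=x^2$, $\beta=0.92$ and $[\underline\sigma,\overline\sigma]=[0.01,0.02]$. With exact probabilities, the search stops at $15/16$. The payment gap is $(15/16)^2-0.92^2>0$, whereas the original bound equals $0$.

We do not treat the time-independent special case in Theorem 6 of Qu et al., whose feasibility claim rests on a normal approximation.

## 6. Evaluation of the Bounds

Table 1 evaluates the three hard-constraint bounds for the task size used by Qu et al., namely $T=70$ and $L=6$. All three involve the same multiplier $\tilde\lambda$, so their coefficients are directly comparable.

**Table 1.** Coefficient of $\tilde\lambda$ for $n=420$ (rounded).

| $\epsilon$ | Original bound (1) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| 0.02 | 8.38 | 0.168 | 0.000203 |
| 0.04 | 16.76 | 0.670 | 0.000822 |
| 0.06 | 25.14 | 1.508 | 0.001875 |
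| 0.08 | 33.52 | 2.682 | 0.003382 |

## 7. Conclusions

The payment guarantee for a hard chance constraint follows from one telescoping identity and one multiplier inequality. The identity gives feasibility and both terms of the original bound at once. The multiplier inequality also yields the best size-independent coefficient and, with the search tolerance taken into account, the guarantee for soft constraints. All these results are for independent sensing events, as in the original model.

## References

Boyd, S., L. Vandenberghe. 2004. *Convex Optimization*. Cambridge University Press.

Danskin, J. M. 1966. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics* 14, 641–664.

Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11, 399–417.

Kertesz, A., E. W. Weisstein. Weierstrass product inequality. *MathWorld*. https://mathworld.wolfram.com/WeierstrassProductInequality.html.

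Ono, M., M. Pavone, Y. Kuwata, J. Balaram. 2015. Chance-constrained dynamic programming with application to risk-aware robotic space exploration. *Autonomous Robots* 39. doi:10.1007/s10514-015-9467-7.

Phillips, J. M. 2012. Chernoff-Hoeffding inequality and applications. arXiv:1209.6396.

Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, C. Tian. 2016. Providing probabilistic robustness guarantee for crowdsensing. arXiv:1601.07341.

Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, H. Dai, F. Wu. 2020. Posted pricing for chance constrained robust crowdsensing. *IEEE Transactions on Mobile Computing* 19.

Schoot Uiterkamp, M. H. H., M. E. T. Gerards, J. L. Hurink. 2020. Quadratic nonseparable resource allocation problems with generalized bound constraints. arXiv:2007.06280.
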